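\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{Attouch-Th\'era duality in brief:\\
paramonotonicity and one distance identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
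\maketitle

\begin{abstract}\noindent
Bauschke, Bo\c{t}, Hare and Moursi [J.~Approx.~Theory~164 (2012),
1065--1084] described the primal-dual solutions for a sum of two
maximally monotone operators. For paramonotone operators, they deduced
a best approximation theorem for the Douglas-Rachford operator.
We give a short proof of these results at full strength.
Its core is a distance identity which turns the projection onto the
fixed point set into a projection onto the set of primal-dual pairs.
The identity does not require paramonotonicity. In the paramonotone
case the set of pairs is a product, and the best approximation theorem
is read off coordinate by coordinate.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\text{$A$ and $B$ are maximally monotone operators on a real
Hilbert space $X$.}}
\end{equation}
Maximal monotonicity of an operator $C$ means that
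\begin{equation}\label{e:max}
(y,w)\in\gr C\quad\Leftrightarrow\quad
\big(\forall (c,c^*)\in\gr C\big)\;\;\scal{y-c}{w-c^*}\geq 0.
\end{equation}
A monotone operator $C$ is \emph{paramonotone} if $w\in Cy$,
$w'\in Cy'$ and $\scal{y-y'}{w-w'}=0$ together force $w'\in Cy$ and
$w\in Cy'$. The \emph{primal} and \emph{dual solutions} of Attouch and
Th\'era \cite{AT} form the sets
\begin{equation}
Z:=\menge{z}{0\in Az+Bz}
\quad\text{and}\quad
K:=\menge{k}{0\in A^{-1}k-B^{-1}(-k)}.
\end{equation}
We also need the \emph{extended solution set} of Eckstein and Svaiter
\cite{ES08} (up to a sign convention) and the \emph{Douglas-Rachford
operator}:
\begin{equation}
\boxed{S:=\menge{(z,k)}{k\in Az,\;-k\in Bz},
\qquad T:=\Id-J_A+J_B(2J_A-\Id).}
\end{equation}
Here $J_C:=(\Id+C)^{-1}$ denotes the resolvent of $C$.

Bauschke, Bo\c{t}, Hare and Moursi \cite{BBHM} announce four main
results about these objects. The last one builds on the other three.
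\begin{itemize}
\item \emph{Convexity} \cite[Theorem~3.3]{BBHM}.
For each $x\in X$, the set $\menge{(y,w)}{w\in Ay\cap B(x-y)}$ is
convex, and so is $S$ (see Theorem~\ref{t:convex} and
Corollary~\ref{c:convex} below).
\item \emph{Fixed points} \cite[Theorem~4.5]{BBHM}.
Addition is a homeomorphism from $S$ onto $\Fix T$
(see Theorems~\ref{t:fix} and~\ref{t:dist}).
\item \emph{Rectangle} \cite[Theorem~5.3 and Corollary~5.6]{BBHM}.
For paramonotone $A$ and $B$, any one dual solution determines all
primal solutions, and $\Fix T=Z+K$ (see Theorem~\ref{t:rect}).
\item \emph{Best approximation}
\cite[Theorems~6.3, 6.7, 8.1 and Corollary~6.8]{BBHM}.
For paramonotone $A$ and $B$ and any $(z_0,k_0)\in Z\times K$, one has
$P_{\Fix T}x=P_Z(x-k_0)+P_K(x-z_0)$ and $J_AP_{\Fix T}x=P_Z(x-k_0)$
(see Theorem~\ref{t:main} and Corollary~\ref{c:alg}).
\end{itemize}

\emph{The purpose of this note is to prove all four statements from the
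definitions, with as little computation as possible.}

The main simplification concerns best approximation. The proof in
\cite[Section~6]{BBHM} translates $Z$ and $K$ to make them orthogonal,
imports a theorem on sums of orthogonal convex sets
\cite[Proposition~2.6]{BCL}, and translates back. It repeats this for
each variant of the formula and then evaluates the resolvent in a
separate theorem. The recent extension to $A+L^*BL$ by Bauschke, Moursi
and Singh \cite[Section~8]{BMS} follows the same route. We replace all
of these steps by a single identity, which shows that
\begin{equation}\label{e:intro}
P_S(x-k_0,\,x-z_0)=\big(J_AP_{\Fix T}x,\;(\Id-J_A)P_{\Fix T}x\big)
\end{equation}
whenever $(z_0,k_0)\in S$, \emph{with or without paramonotonicity}.
We have not seen \eqref{e:intro} elsewhere. For the first three results
we shorten known arguments, and the remarks after the proofs say what is
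borrowed.

Section~\ref{s:dual} treats convexity, and Section~\ref{s:split} the
fixed points and the distance identity. The rectangle is obtained in
Section~\ref{s:para} and the best approximation theorem in
Section~\ref{s:proj}. Section~\ref{s:beyond}, which the proof does not
need, examines the role of the hypotheses.

As for notation, $X\times X$ carries the Hilbert product norm, and $P_C$
is the nearest point mapping of a set $C$. Numbered statements of
\cite{BBHM} refer to its arXiv version. The proof quotes only two
classical facts (see, e.g., \cite{BC}).

\begin{fact}[Minty \cite{Minty}]\label{f:minty}
If $C$ is maximally monotone on $X$, then each $x\in X$ can be written
in exactly one way as $x=c+c^*$ with $(c,c^*)\in\gr C$; here $c=J_Cx$.
\end{fact}

\begin{fact}[projection theorem]\label{f:proj}
A nonempty closed convex subset $C$ of a Hilbert space contains exactly
one point $P_Cx$ nearest to a given point $x$, and
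$\scal{x-P_Cx}{c-P_Cx}\leq0$ for all $c\in C$.
\end{fact}

\section{Duality and the extended solution set}\label{s:dual}

By definition, $z\in Z$ if and only if $(z,k)\in S$ for some $k$, and
$k\in K$ if and only if $(z,k)\in S$ for some $z$. Thus $Z$ and $K$ are
the two coordinate images of $S$.

\begin{lemma}[Passty {\cite[Lemma~14]{Passty}}]\label{l:orth}
If $(z_0,k_0)$ and $(z_1,k_1)$ lie in $S$, then
$\scal{z_1-z_0}{k_1-k_0}=0$.
\end{lemma}
\begin{proof}
This number is $\geq0$ because $A$ is monotone, and $\leq0$ because $B$
is monotone.
\end{proof}

\begin{theorem}[convexity]\label{t:convex}
$S$ is closed and convex. In particular, $Z$ and $K$ are convex.
\end{theorem}
\begin{proof}
Closedness is immediate from \eqref{e:max}. Let
$(z_t,k_t)_{0\leq t\leq1}$ be an affinely parametrized segment with
endpoints in $S$, and let $(a,a^*)\in\gr A$ and $(b,b^*)\in\gr B$.
In the polynomials
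\begin{equation}
t\mapsto\scal{z_t-a}{k_t-a^*}
\quad\text{and}\quad
t\mapsto\scal{z_t-b}{-k_t-b^*},
\end{equation}
the coefficient of $t^2$ is $\pm\scal{z_1-z_0}{k_1-k_0}=0$. So both are
affine. They are nonnegative at $0$ and $1$, hence on $[0,1]$, and
\eqref{e:max} gives $(z_t,k_t)\in S$.
\end{proof}

\begin{corollary}\label{c:convex}
For each $x\in X$, the set $\menge{(y,w)}{w\in Ay\cap B(x-y)}$ is closed
and convex.
\end{corollary}
\begin{proof}
This is the set $S$ for the operators $A$ and $y\mapsto-B(x-y)$.
The latter is maximally monotone, since the bijection
$(b,b^*)\mapsto(x-b,-b^*)$ of $X\times X$ preserves the inner products
in \eqref{e:max}.
\end{proof}

\begin{remark}
Testing a segment against the two graphs is Passty's idea
\cite[Theorem~21]{Passty}; see also \cite[Proposition~2.2]{ES09}.
Reading off one coefficient replaces the two expansions
\cite[(28) and (29)]{BBHM}. Another known proof views $S$ as the zero
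set of an operator on $X\times X$ (see \cite[Remark~3.2]{BMS}). It needs
the maximal monotonicity of that operator and the convexity of zero
sets.
\end{remark}

\section{The splitting operator and a distance identity}\label{s:split}

\begin{theorem}[fixed points]\label{t:fix}
The mapping $\Psi\colon(z,k)\mapsto z+k$ is a bijection from $S$ onto
$\Fix T$, with inverse $x\mapsto(J_Ax,x-J_Ax)$.
\end{theorem}
\begin{proof}
By Fact~\ref{f:minty}, each $x\in X$ equals $z+k$ for exactly one
$(z,k)\in\gr A$, and $z=J_Ax$. Then $Tx=k+J_B(z-k)$, so
\[
Tx=x\;\Leftrightarrow\;J_B(z-k)=z\;\Leftrightarrow\;-k\in Bz
\;\Leftrightarrow\;(z,k)\in S.\qedhere
\]
\end{proof}

\begin{theorem}[distance identity]\label{t:dist}
Let $(z_0,k_0)\in S$ and $x\in X$. For all $(z,k)\in S$,
\begin{equation}\label{e:dist}
\boxed{\;\|x-(z+k)\|^2
=\big\|(x-k_0,\,x-z_0)-(z,k)\big\|^2-\|x-z_0-k_0\|^2.\;}
\end{equation}
Consequently:
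\begin{enumerate}
\item $\Psi\colon S\to\Fix T$ is an isometry, and $\Fix T$ is closed and
convex.
\item $\Psi^{-1}P_{\Fix T}x=P_S(x-k_0,\,x-z_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $u:=z-z_0$, $v:=k-k_0$ and $w:=x-z_0-k_0$. Then $u\perp v$ by
Lemma~\ref{l:orth}, so
\[
\|w-u-v\|^2=\|w-u\|^2+\|w-v\|^2-\|w\|^2,
\]
which is \eqref{e:dist}.

(i): The choice $x=z_0+k_0$ in \eqref{e:dist} shows that $\Psi$
preserves distances. Since $S$ is complete and convex and addition is
linear, $\Fix T=\Psi(S)$ is complete and convex.

(ii): The last term of \eqref{e:dist} does not depend on $(z,k)$, so the
two distances are minimized by the same $(z,k)\in S$.
\end{proof}

\begin{remark}
Theorem~\ref{t:fix} compresses the proof of \cite[Theorem~4.5]{BBHM},
which refines Combettes' formula $J_A(\Fix T)=Z$
\cite[Lemma~2.6(iii)]{Comb}. Identity \eqref{e:dist} is the classical
``British flag theorem'': the squared distances from $x$ to two opposite
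corners of a rectangle have the same sum for both diagonals. Here the
corners are $z_0+k_0$, $z+k_0$, $z+k$ and $z_0+k$. Item~(ii) is a
version of the orthogonal sum formula \cite[Proposition~2.6]{BCL} for a
set of pairs that need not be a product. For a related bijection between
fixed point sets, see \cite{BM}.
\end{remark}

\section{Paramonotonicity}\label{s:para}

\begin{theorem}[rectangle]\label{t:rect}
If $A$ and $B$ are paramonotone, then $S=Z\times K$. Hence:
\begin{enumerate}
\item $Z=A^{-1}k\cap B^{-1}(-k)$ for each $k\in K$, and
$K=Az\cap(-Bz)$ for each $z\in Z$.
\item $Z$ and $K$ are closed and convex, and $(Z-Z)\perp(K-K)$.
\item $\Fix T=Z+K$, $J_A(Z+K)=Z$ and $(\Id-J_A)(Z+K)=K$.
\end{enumerate}
\end{theorem}
\begin{proof}
We know that $S\subseteq Z\times K$. Given $(z,k)\in Z\times K$, pick
$(z,k')$ and $(z',k)$ in $S$. Then $\scal{z-z'}{k'-k}=0$ by
Lemma~\ref{l:orth}, so paramonotonicity gives $k\in Az$ and $-k\in Bz$.
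Thus $S=Z\times K$.

The sets in (i) are the slices of $S$. Item~(ii) follows from
Theorem~\ref{t:convex} and Lemma~\ref{l:orth}, and (iii) from
Theorem~\ref{t:fix}.
\end{proof}

\begin{remark}
The exchange of $k$ and $k'$ is the original argument of
\cite[Theorem~5.3]{BBHM}; see also \cite[Theorem~5.1]{BMS} and
\cite[Section~3]{Alw}. The saving here is small. Aiming directly at
$S=Z\times K$ yields both halves of (i) at once, so we need neither the
dual pair of operators nor the invariance of paramonotonicity under
inversion.
\end{remark}

\section{Projections and algorithms}\label{s:proj}

\begin{theorem}[best approximation]\label{t:main}
Assume that $S=Z\times K$, as is the case when $A$ and $B$ are
paramonotone. Let $(z_0,k_0)\in Z\times K$ and $x\in X$. Then
$Z+K=\Fix T$ is closed and convex, and:
\begin{enumerate}
\item $P_{Z+K}x=P_Z(x-k_0)+P_K(x-z_0)$.
\item $J_AP_{Z+K}x=P_Z(x-k_0)$.
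\item If $(Z-Z)\perp K$, then $P_Z(x-k_0)$ may be replaced by $P_Zx$ in
\textup{(i)} and \textup{(ii)}. If $Z\perp(K-K)$, then $P_K(x-z_0)$ may
be replaced by $P_Kx$ in \textup{(i)}.
\item If $0\in K$, that is, if $A$ and $B$ have a common zero, then
$J_AP_{Z+K}=P_Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first assertion follows from Theorems~\ref{t:fix}
and~\ref{t:dist}(i). Nearest points in the closed convex product
$S=Z\times K$ are found coordinatewise, so Theorem~\ref{t:dist}(ii)
reads
\begin{equation}
\Psi^{-1}P_{Z+K}x=\big(P_Z(x-k_0),\;P_K(x-z_0)\big).
\end{equation}
(i)\&(ii): Take the sum of the coordinates, and then the first
coordinate.

(iii): If $(Z-Z)\perp K$, then
$\|x-k_0-z\|^2-\|x-z\|^2=\|k_0\|^2-2\scal{k_0}{x-z}$ is constant for
$z\in Z$. Hence $P_Z(x-k_0)=P_Zx$. The second claim is symmetric.

(iv): Choose $k_0=0$ in (ii).
\end{proof}

\begin{corollary}[limits of algorithms]\label{c:alg}
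Let $A$ and $B$ be paramonotone and let $x\in\Fix T$. Then
$J_Ax=P_Z(x-k)$ for all $k\in K$, and $J_Ax=P_Zx$ if $(Z-Z)\perp K$.
In particular, these formulas give the limit of $(J_Ax_n)$ for any
algorithm with $x_n\to x$ and $J_Ax_n\to J_Ax$, weakly or strongly.
\end{corollary}
\begin{proof}
Here $P_{Z+K}x=x$, so Theorem~\ref{t:main}(ii)\&(iii) applies.
\end{proof}

This completes the proof of the four results listed in the introduction.

\section{Beyond paramonotonicity}\label{s:beyond}

The hypothesis $S=Z\times K$ of Theorem~\ref{t:main} cannot be weakened.
For $L=\Id$, the following gives one characterization of the rectangle
property, as asked for in \cite[Remark~5.4]{BMS}.

\begin{proposition}
Let $S\neq\varnothing$. Then $S=Z\times K$ if and only if, for all
$x\in X$ and $k\in K$, the point $J_AP_{\Fix T}x$ is a nearest point to
$x-k$ in $Z$.
\end{proposition}
\begin{proof}
``$\Rightarrow$'': This is Theorem~\ref{t:main}(ii).

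``$\Leftarrow$'': Let $(z,k)\in Z\times K$ and put $x:=z+k$. The
hypothesis gives $J_AP_{\Fix T}x=z$, so $P_{\Fix T}x=z+k'$ with
$(z,k')\in S$ by Theorem~\ref{t:fix}. Pick $(z',k)\in S$. As
$z'+k\in\Fix T$, Fact~\ref{f:proj} and Lemma~\ref{l:orth} yield
\[
0\geq\scal{k-k'}{(z'+k)-(z+k')}=\|k-k'\|^2.
\]
Thus $k=k'$ and $(z,k)\in S$.
\end{proof}

In contrast, Theorem~\ref{t:dist} applies even when $P_Z$ is not defined
everywhere.

\begin{example}
Let $X=\RR^2$, and let $C\subseteq\RR^2$ be nonempty, closed and convex,
with normal cone operator $N_C$. Put $B:=N_{\RR\times\{0\}}$, and let
$A$ be Spingarn's partial inverse \cite{Spin} of $N_C$:
\[
\gr A:=\menge{\big((s,v),(u,t)\big)}{(u,v)\in N_C(s,t)}.
\]
Exchanging $t$ and $v$ preserves the inner products in \eqref{e:max}, so
$A$ is maximally monotone along with $N_C$. The condition
$-(u,t)\in B(s,v)$ means $u=v=0$, and $(0,0)\in N_C(s,t)$ means
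$(s,t)\in C$. Therefore
\[
S=\menge{\big((s,0),(0,t)\big)}{(s,t)\in C}
\quad\text{and}\quad \Fix T=C.
\]
For $C=\menge{(s,t)}{s>0,\;st\geq1}$, we obtain
$Z=\left]0,+\infty\right[\times\{0\}$. So $Z$ can fail to be closed in
finite dimensions, even though $B$ is paramonotone. This is an example
of the kind asked about in \cite[Remark~3.12]{BBHM}.
\end{example}

\end{document}
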